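# The price of a reaching law: exact limits of data-driven sliding mode control for power-law nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when noisy data allow global stabilization of a class of single-input discrete-time plants of order $n\ge2$. The linear part is known and the disturbance is bounded and matched. The unknown matched term is a combination of signed powers of an output of relative degree $n$. We obtain two exact polynomial criteria: one for controllers that follow a reaching law for a model fitted to the online data, and one for arbitrary causal feedback. For a single power, the critical exponent of the first class is $4$ at every order, while that of arbitrary feedback is $(n+1)^{n+1}/n^n$. A gap remains when the linear coefficients are also unknown.

## 1 Introduction

Data-driven control builds a controller from measured trajectories (De Persis & Tesi, 2020). For nonlinear plants with a known dictionary of functions, De Persis et al. (2023) cancel the nonlinearity approximately and obtain local guarantees from noisy data. Lan et al. (2024) add sliding mode control (SMC) with the aim of making the guarantee global. Their sliding band, however, is proportional to a bound on the cancellation residual, and this residual grows with the state. This raises two questions. Which nonlinearities can SMC handle globally if it may keep learning online? Does the reaching law itself give anything away?

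The limits of feedback are well understood for first-order plants. For one unknown coefficient of a power $y^b$, the critical exponent is $4$ (Guo, 1997; Li & Xie, 2006). For several powers, the polynomial of Xie & Guo (1999) gives an exact criterion (Li et al., 2006; Li & Lam, 2013). Liu (2026a,b) treats an unknown exponent and an unknown input gain, again at first order. Ma (2008) proves an impossibility theorem for a high-order class governed by its first-order principal part. The examples of Lan et al. have a different structure: the nonlinearity depends on the position, while the input acts on the velocity. To our knowledge, no exact criterion is known for this structure.

This paper gives such criteria for dictionaries of signed powers with exponents $b_1>\dots>b_p>0$. It makes three contributions.

- With a known linear part, we find the exact limit of *reaching-type* controllers (Definition 2.1). It depends only on $b_1,b_{n+1},b_{2n+1},\dots$, and an SMC with a fixed linear surface attains it.
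- In the same setting, we find the exact limit of all causal controllers. For one power at order two, the critical exponent is $27/4$ instead of $4$. Whenever stabilization is possible, the output can be brought arbitrarily close to the disturbance level in a time independent of the initial state.
- With one power and unknown linear coefficients, as in the model of Lan et al., reaching-type controllers still fail for $b\ge4$. Other controllers succeed for $1<b\le5$, and up to an exponent that grows linearly in $n$.

Two devices have close precedents. Probing with designed pulses is the active identification of Zhao & Kanellakopoulos (2002), and Liu (2026b) uses pulses that are powers of one large scale. Building an escaping trajectory along a convergent parameter sequence also appears in Liu (2026a).

Section 2 sets up the problem, Section 3 proves the results, Section 4 applies them to a cart-spring system, and Section 5 concludes.

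## 2 Problem description

Consider the single-input system
$$x(k+1)=A_xx(k)+B\big[\theta^\top Q(y_k)+u_k+w_k\big],\qquad y_k=x_1(k).$$
The state $x(k)\in\mathbb R^n$, $n\ge2$, is measured, $A_x$ and $B$ are known, and $y$ has relative degree $n$. A change of coordinates, a linear feedback and a rescaling give
$$y_{k+n}=\theta^\top Q(y_k)+u_k+w_k,\qquad x(k)=(y_k,\dots,y_{k+n-1}).\tag{1}$$
The dictionary is $Q_i(y)=\operatorname{sgn}(y)|y|^{b_i}$, with real exponents $b_1>\dots>b_p>0$. We put $b_i=0$ for $i>p$.

**Assumption 2.1.** The disturbance satisfies $|w_k|\le\delta$, where $\delta>0$ is known. The vector $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$ with nonempty interior.

The parameters consistent with a finite offline experiment form such a set if the recorded regressors span $\mathbb R^p$ and the recorded disturbances are strictly below $\delta$ in magnitude. At time $k$, the online data reduce it to
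$$\Theta_k=\{\vartheta\in\Theta:\ |y_{t+n}-u_t-\vartheta^\top Q(y_t)|\le\delta,\ 0\le t<k\}.$$

A *controller* is any sequence of maps $u_k=\pi_k(x(0),\dots,x(k))$. It is *globally stabilizing* if the state is bounded for every $x(0)$ and all $\theta$ and $w$ allowed by Assumption 2.1. Write
$$m_k=\max\{1,|y_0|,\dots,|y_k|\},$$
with $m_k=1$ for $k<0$.

**Definition 2.1.** A controller is of *reaching type* if there is a constant $\kappa\ge1$ with the following property. On every closed-loop trajectory and at every time $k$, some $\hat\theta_k$ satisfies
$$\|\hat\theta_k\|\le\kappa^{k+1},\qquad |y_{t+n}-u_t-\hat\theta_k^\top Q(y_t)|\le\kappa^{k+1}\quad(0\le t<k),\tag{2a}$$
$$|\hat\theta_k^\top Q(y_k)+u_k|\le\kappa^{k+1}m_{k+n-1}.\tag{2b}$$

Condition (2a) admits every member of $\Theta_k$, as well as regularized least squares. Condition (2b) holds whenever the model predicts $|s(k+1)|\le|s(k)|+\text{const}$ for a sliding variable $s=Nx$ with $NB\ne0$. The class therefore includes the reaching laws of Sarpturk et al. (1987), Gao et al. (1995) and Lan et al. (2024), applied to any such estimate.

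Some online updating is needed. The offline controller of Lan et al. has the form $u_k=-\hat\theta^\top Q(y_k)+O(m_{k+n-1})$ with $\hat\theta$ fixed. Suppose that $b_1>1$ and $\hat\theta_1\ne\theta_1$. If $m_\infty=\sup_k m_k$ were finite and large, then (1) at a time with $|y_k|\ge m_\infty/2$ would give $m_\infty^{b_1}=O(m_\infty)$. Hence every sufficiently large initial state produces an unbounded trajectory.

## 3 Limits of data-driven sliding mode control

The two criteria use the polynomials
$$\chi_{\rm r}(z)=1-z(1-z)\sum_{l\ge0}\beta_lz^l,\qquad \beta_l=b_{1+nl},\tag{3}$$
$$\chi(z)=1-z^n(1-z)\sum_{i=1}^pb_iz^{i-1}.\tag{4}$$
At $n=1$ both would reduce to the Xie–Guo polynomial with its coefficients reversed. Both equal $1$ at $z=0$ and are at least $1$ for $z\ge1$. Thus the following classical result applies to either one when it is positive on $(0,1)$.

**Lemma 3.1** (Pólya, 1928). *If a real polynomial $P$ is positive on $[0,\infty)$, then $(1+z)^\nu P(z)$ has nonnegative coefficients for all large integers $\nu$.*

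Below, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, the exponents, $\Theta$, $\delta$ and, where present, $\kappa$. The notation $f\asymp g$ means $cg\le f\le Cg$.

### 3.1 Prediction error left by the data

We start with an estimate for generalized Vandermonde determinants. Bounds of this kind are known (see Khare & Tao, 2021), and we include a short proof.

**Lemma 3.2.** *For $\eta_1\ge\dots\ge\eta_p>0$,*
$$\Delta(\eta):=\det[\eta_j^{b_i}]\asymp\prod_i\eta_i^{b_i}\prod_{i<j}(1-\eta_j/\eta_i).$$

*Proof.* Replace $(\eta,b)$ by $(\eta^\epsilon,b/\epsilon)$ with $\epsilon$ small. Since $1-t^\epsilon\asymp1-t$ on $[0,1]$, we may assume $b_i-b_{i+1}\ge1$ for $i<p$. With $\mu_i=b_i-(p-i)$, the claim becomes
$$\Delta\asymp\prod_i\eta_i^{\mu_i}\prod_{i<j}(\eta_i-\eta_j).$$
We prove this by induction on $p$, allowing $b_p=0$. The case $p=1$ is clear. Dividing column $j$ by $\eta_j^{b_p}$ reduces to $b_p=0$, and then all $\mu_i\ge0$. Subtracting consecutive columns gives
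$$\Delta=b_1\cdots b_{p-1}\int_{\eta_{j+1}\le\xi_j\le\eta_j}\det[\xi_j^{b_i-1}]_{i,j<p}\,d\xi .$$
By induction, the integrand is comparable to $\prod_{i<p}\xi_i^{\mu_i}\prod_{i<j<p}(\xi_i-\xi_j)$. This is at most $\prod_{i<p}\eta_i^{\mu_i}\prod_{i<j<p}(\eta_i-\eta_{j+1})$. It is at least a constant times that bound when each $\xi_j$ lies in the middle third of its interval. Multiplying by the volume $\prod_{j<p}(\eta_j-\eta_{j+1})$ proves the claim. ∎

Define the nodes available at time $k$ by
$$\mathcal Y_k=\{2^{-1},\dots,2^{-p}\}\cup\{|y_t|:0\le t<k\}.$$
The $p$ fixed nodes stand for the offline information. Put
$$\|\vartheta\|_k=\max_{\eta\in\mathcal Y_k}|\vartheta^\top Q(\eta)|,\qquad W_k(y)=\max_{\|\vartheta\|_k\le1}|\vartheta^\top Q(y)|.$$
By Lemma 3.2, each $\|\cdot\|_k$ is a norm, and these norms are nondecreasing in $k$. Every $\vartheta\in\Theta_k$ satisfies $\|\vartheta-\theta\|_k\le C$, so
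$$|(\vartheta-\theta)^\top Q(y)|\le CW_k(y).\tag{5}$$
For all integers $k$, let
$$M_k=\log m_k,\qquad d_k=M_k-M_{k-1}\ge0,\qquad E_k=\sum_{i=1}^pb_id_{k+1-i}.$$
Note that $e^{E_k}=m_k^{b_1}\prod_{i=1}^pm_{k-i}^{b_{i+1}-b_i}$.

**Lemma 3.3.**

*(i) Suppose $\mathcal Y_k$ contains $\eta_1>\dots>\eta_p>0$ with consecutive ratios at least $\gamma>1$. If $\eta_0\ge\max\{\eta_1,|y|\}$, then*
$$W_k(y)\le C_\gamma\prod_{i=1}^p(\eta_{i-1}/\eta_i)^{b_i}.$$

*(ii) There is a number $\omega_k\ge\prod_{i=1}^pm_{k-i}^{b_{i+1}-b_i}\ge m_{k-1}^{-b_1}$ such that $W_k(y)\asymp\omega_k|y|^{b_1}$ for all $|y|\ge2m_{k-1}$.*

*Proof.* By oddness we may take $y>0$. Given $p$ distinct positive nodes, let $\ell_j$ be their Lagrange basis in the span of the $Q_i$. Then $W_k(y)\le\sum_j|\ell_j(y)|$. By Cramer's rule, $\ell_j(y)$ is the determinant with $\eta_j$ replaced by $y$, divided by $\Delta(\eta)$.

(i) The $i$-th largest node in the numerator is at most $\eta_{i-1}$. Lemma 3.2 bounds the numerator in magnitude by $C\prod_i\eta_{i-1}^{b_i}$, and the denominator from below by $c_\gamma\prod_i\eta_i^{b_i}$.

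(ii) Choose nodes $\eta_1>\dots>\eta_p$ in $\mathcal Y_k$ that maximize $\Delta$. Then $|\ell_j|\le1$ on $\mathcal Y_k$, so $W_k(y)\asymp\max_j|\ell_j(y)|$. For $y\ge2m_{k-1}$, each factor $1-\eta_i/y$ lies in $[1/2,1]$. Lemma 3.2 therefore gives $|\ell_j(y)|\asymp\omega_{k,j}y^{b_1}$, with $\omega_{k,j}$ independent of $y$ and
$$\omega_{k,p}=\prod_{i=1}^p\eta_i^{b_{i+1}-b_i}\Big/\prod_{i<p}(1-\eta_p/\eta_i).$$
At most $i-1$ points of $\mathcal Y_k$ exceed $m_{k-i}$, so $\eta_i\le m_{k-i}$. Take $\omega_k=\max_j\omega_{k,j}$. ∎

The next lemma shows that no controller can avoid this prediction error.

**Lemma 3.4.** *For every controller and every $x(0)$, there are $\theta$ and $w$ satisfying Assumption 2.1 such that, for all $k\ge0$,*
$$W_k(y_k)\le C2^k|y_{k+n}|,\tag{6}$$
$$M_{k+n}\ge E_k-C(k+1).\tag{7}$$
*The constant $C$ does not depend on the controller or on $x(0)$.*

*Proof.* Choose $\vartheta_0$ and $0<\rho\le\delta$ with $\{\vartheta:\|\vartheta-\vartheta_0\|_0\le\rho\}\subset\Theta$. Suppose $\vartheta_k$ and $y_0,\dots,y_{k+n-1}$ have been constructed, so that $u_k$ is determined. Pick $v_k$ with $\|v_k\|_k\le1$ and $v_k^\top Q(y_k)=W_k(y_k)$. Set
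$$\vartheta_{k+1}=\vartheta_k\pm\rho2^{-k-1}v_k,\qquad y_{k+n}=\vartheta_{k+1}^\top Q(y_k)+u_k,$$
choosing the sign so that $|y_{k+n}|\ge\rho2^{-k-1}W_k(y_k)$.

Because the norms are nondecreasing, $\theta=\lim\vartheta_k$ exists and $\|\theta-\vartheta_k\|_k\le\rho2^{-k}$. Thus $\theta\in\Theta$, and $w_k=(\vartheta_{k+1}-\theta)^\top Q(y_k)$ satisfies $|w_k|\le\rho2^{-k-1}$. The constructed sequence solves (1) and satisfies (6).

If $d_k\ge\log2$, then $|y_k|=m_k\ge2m_{k-1}$. Lemma 3.3(ii) gives $W_k(y_k)\ge ce^{E_k}$, and (7) follows from (6). If $d_k<\log2$, then $E_k\le E_{k-1}+b_1\log2$, because the exponents decrease. In that case (7) follows by induction, starting from $E_{-1}=0$. ∎

### 3.2 Exact limit of reaching-type controllers

Fix $\alpha$ with $p/(p+1)<\alpha<1$. Consider the sliding variable and controller
$$s(k)=y_{k+n-1}-\alpha y_{k+n-2},\qquad u_k=\alpha y_{k+n-1}+\alpha s(k)+\delta-\min_{\vartheta\in\Theta_k}\vartheta^\top Q(y_k).\tag{8}$$
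This controller is of reaching type. When $\Theta$ comes from an offline experiment, the minimum is a linear program. By (5), the closed loop follows a linear reaching law with a one-sided error:
$$s(k+1)=\alpha s(k)+e_k,\qquad 0\le e_k\le CW_k(y_k)+2\delta.\tag{9}$$

**Theorem 3.1.** *Under Assumption 2.1, system (1) has a globally stabilizing controller of reaching type if and only if $\chi_{\rm r}>0$ on $(0,1)$. In that case (8) is one, and it gives $\limsup_k|s(k)|\le4\delta/(1-\alpha)$.*

*Proof of sufficiency.* Fix a trajectory under (8). In this part, constants may also depend on $x(0)$ and $\alpha$. By (9) and the stability of the surface, $y_k\ge-C_0$ for all $k$, and
$$m_t\le C\Big(1+\max_{0\le k\le t-n}e_k\Big),\tag{10}$$
where an empty maximum is zero.

*Step 1: the reaching phase produces separated samples.* Let $\gamma=\alpha(1+1/p)\in(1,2)$. We claim that, for $1\le i\le p$ and $t\ge-i$, the set $\mathcal Y_{t+i}$ contains $i$ points that are at least $cm_t$ and have consecutive ratios at least $\gamma$.

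If $m_t\le4^p\max\{C_0,m_{n-1}\}$, the fixed nodes suffice. Otherwise, for $1\le j\le p$, let $\tau_j$ be the first time at which $|y_{\tau_j}|\ge4^{-j}m_t$. Then $n\le\tau_j\le t$ and $y_{\tau_j}>0$. If $y_{\tau_j}\le2\cdot4^{-j}m_t$ for every $j$, these points suffice.

In the remaining case, some $\tau=\tau_j$ has $y_\tau>2|y_{\tau-1}|$. Write $\sigma_l=y_l-\alpha y_{l-1}$, so that $0<y_\tau\le2\sigma_\tau$. For $l\ge\tau$, (9) gives $\sigma_{l+1}\ge\alpha\sigma_l$, and $y_{l+1}=\alpha y_l+\sigma_{l+1}$. Induction yields $0<y_{\tau+h}\le(h+2)\sigma_{\tau+h}$. Hence
$$y_{\tau+h+1}\ge\alpha\Big(1+\frac1{h+2}\Big)y_{\tau+h}\ge\gamma y_{\tau+h},\qquad0\le h\le p-2.$$
The points $y_\tau,\dots,y_{\tau+i-1}$ prove the claim.

*Step 2: the prediction error.* Given $k\ge0$, apply Step 1 with $t=k-i$ for $i=1,\dots,p$. From the $i$-th set, pick a point that differs from each earlier pick by a factor of at least $\sqrt\gamma$. This is possible because each earlier pick excludes at most one of the $i$ points. Sorted in decreasing order, the picks satisfy $\eta_i\ge cm_{k-i}$. Lemma 3.3(i) with $\eta_0=m_k$ gives $W_k(y_k)\le Ce^{E_k}$. By (9) and (10),
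$$M_t\le C+\max_{k\le t-n}E_k\quad\text{for every integer }t.\tag{11}$$

*Step 3: boundedness.* Starting from any $t_0$, let $t_{j+1}\le t_j-n$ attain the maximum in (11) for $t=t_j$. Put $L_j=M_{t_j}\ge0$. If $t_{j+2+l}<h\le t_{j+1+l}$, then $t_{j+1}-h\ge nl$, so $d_h$ has coefficient at most $\beta_l$ in $E_{t_{j+1}}$. Therefore
$$L_j\le C+\sum_{l\ge0}\beta_l(L_{j+1+l}-L_{j+2+l}),\qquad j\ge0.$$
With the shift $(SL)_j=L_{j+1}$, this reads $\chi_{\rm r}(S)L\le C$. Apply $(1+S)^\nu$, with $\nu$ from Lemma 3.1. The resulting polynomial in $S$ has nonnegative coefficients and constant term $1$. Hence $M_{t_0}=L_0\le2^\nu C$, and the trajectory is bounded.

Boundedness implies $\min_{t<k}|y_k-y_t|\to0$. Moreover, $|(\vartheta-\theta)^\top Q(y_t)|\le2\delta$ for $t<k$ and $\vartheta\in\Theta_k$. Continuity of $Q$ and compactness of $\Theta$ give $\limsup e_k\le4\delta$. The stated band follows from (9).

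*Proof of necessity.* Suppose $\chi_{\rm r}(z_0)=0$ for some $z_0\in(0,1)$, and fix a reaching-type controller. Take the trajectory of Lemma 3.4 from $x(0)=(e^H,0,\dots,0)$, with $H$ large. Constants below do not depend on $H$.

Split time into blocks of length $n$, and now write
$$L_j=M_{nj},\qquad\Gamma_j=M_{nj+n-1}-M_{nj},\qquad D_j=d_{nj}=L_j-L_{j-1}-\Gamma_{j-1}.$$
Here $D_j$ is the jump at the start of block $j$, and $\Gamma_j$ is the growth inside it. We show that the jumps dominate.

By (2a), $\|\hat\theta_k-\theta\|_k\le C\kappa^{k+1}$. With (2b) this gives
$$|y_{k+n}|\le C\kappa^{k+1}\big(m_{k+n-1}+W_k(y_k)\big).\tag{12}$$
Suppose that, for $K=nJ$,
$$W_k(y_k)\le W_K(y_K),\qquad K<k<K+n.\tag{13}$$
Then (6) and (12) give $d_{k+n}\le C(k+1)$ for these $k$. Hence $\Gamma_{J+1}\le C_1(J+1)$, where $C_1$ is independent of $J$.

We prove by induction that $\Gamma_j\le C_1j$ for all $j\ge0$. We have $\Gamma_0=0$. Assume the bound for $0\le j\le J$. It suffices to establish (13).

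*Step 1: the jumps are large.* Since $E_{nj}\ge\sum_l\beta_lD_{j-l}$, inequality (7) gives
$$L_{j+1}\ge\sum_l\beta_l(L_{j-l}-L_{j-l-1})-C_2(j+1),\qquad0\le j\le J,\tag{14}$$
with $C_2$ independent of $J$. Write $1/\chi_{\rm r}(z)=\sum_jh_jz^j$, where $h_0=1$ and $h_j=0$ for $j<0$. By induction on $j$,
$$h_{j+1}=\beta_0h_j-\sum_{l\ge1}(\beta_{l-1}-\beta_l)h_{j-l}\ \ge\ h_j(1-z_0)\sum_l\beta_lz_0^l=h_j/z_0.$$
Thus $g_j=h_j-h_{j-1}$ satisfies $(1-z_0)h_j\le g_j\le h_j$.

Let $f_i$ be the coefficients of the formal series $\chi_{\rm r}(z)\sum_jL_jz^j$. Then $f_0=H$, and (14) says that $f_i\ge-C_2i$ for $1\le i\le J+1$. For $0\le j\le J+1$ we obtain
$$L_j-L_{j-1}=\sum_{i=0}^jf_ig_{j-i}\ge h_j\Big[(1-z_0)H-\frac{C_2}{(1-z_0)^2}\Big].$$
Also $h_j\ge z_0^{-j}$. So, for any prescribed $\Lambda\ge1$, a choice of $H$ independent of $J$ ensures
$$D_J,\ D_{J+1}\ge\Lambda(J+1).\tag{15}$$

*Step 2: proof of (13).* Put $Y=|y_K|=m_K$ and $Y'=m_{K-1}$, so that $Y/Y'=e^{D_J}\ge2$. Let $K<k<K+n$ and $\|\vartheta\|_k\le1$. Then $\|\vartheta\|_K\le1$. Equivalence of norms in finite dimension, applied after rescaling by $Y'$, and Lemma 3.3(ii) give
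$$\sum_i|\vartheta_i|(Y')^{b_i}\le C\max_{2Y'\le y\le3Y'}|\vartheta^\top Q(y)|\le C\omega_K(Y')^{b_1}.$$
Since $Y\in\mathcal Y_k$, we also have $|\vartheta_1|Y^{b_1}\le1+\sum_{i\ge2}|\vartheta_i|Y^{b_i}$. Using $1\le\omega_K(Y')^{b_1}$, we get
$$\sum_i|\vartheta_i|Y^{b_i}\le Ce^{b_2D_J}\omega_K(Y')^{b_1}\le Ce^{-(b_1-b_2)D_J}W_K(y_K).$$
As $|y_k|\le e^{\Gamma_J}Y$, it follows that
$$W_k(y_k)\le C\exp\big(b_1C_1J-(b_1-b_2)\Lambda(J+1)\big)W_K(y_K).$$
This proves (13) for a large $\Lambda$ independent of $J$, and completes the induction. By (15), the trajectory is unbounded. ∎

The proof explains why only every $n$-th exponent matters. After a large excursion, a slow reaching phase supplies $n$ distinct samples of comparable size before the next excursion arrives.

### 3.3 Exact limit of arbitrary feedback

A controller without a reaching law can do better by moving away from the origin on purpose. Suppose $\chi>0$ on $(0,1)$, and take $\nu\ge n$ from Lemma 3.1 for $\chi$. Define
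$$a_k=\sum_{j=0}^k\binom\nu j\quad(k\ge0),\qquad a_k=0\quad(k<0).$$
Let $R=R_0m_{n-1}^{b_1}$, where $R_0$ is a large constant. With any $\hat\theta_k\in\Theta_k$, set
$$u_k=r_k-\hat\theta_k^\top Q(y_k),\qquad r_k=\begin{cases}4^kR^{a_k},&0\le k<\nu+p,\\0,&k\ge\nu+p.\end{cases}\tag{16}$$

**Theorem 3.2.** *Under Assumption 2.1, system (1) has a globally stabilizing controller if and only if $\chi>0$ on $(0,1)$. More precisely:*

*(i) If $\chi>0$ on $(0,1)$ and $\varepsilon>0$, then (16) with $R_0$ large enough gives $|y_k|\le\delta+\varepsilon$ for all $k\ge\nu+p+2n$, from every initial state.*

*(ii) Otherwise there is a ball such that, for every controller and every $x(0)$ outside the ball, some admissible $\theta$ and $w$ make the trajectory unbounded.*

*Proof.* (i) We have $\sum_ka_kz^k=(1+z)^\nu/(1-z)$. The coefficients of its product with $\chi$ are partial sums of those of $(1+z)^\nu\chi(z)$, so they are at least $1$. That is,
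$$\sum_{i=1}^pb_i(a_{k-n+1-i}-a_{k-n-i})\le a_k-1,\qquad k\ge0.\tag{17}$$

Let $e_k=y_{k+n}-r_k$. We show by induction that $|e_k|\le r_k/2$ for $k<\nu+p$. For $k<n$, this follows from $|e_k|\le Cm_{n-1}^{b_1}=CR/R_0$.

Now let $n\le k<\nu+p+n$, and assume the claim at all earlier indices below $\nu+p$. For $0\le i\le p$, take $\eta_i=y_{k-i}$ if $k-i\ge n$, and $\eta_i=2^{-i}$ otherwise. Then $\eta_i\asymp R^{a_{k-n-i}}$, and consecutive ratios are at least $4/3$. Lemma 3.3(i), (5) and (17) give
$$|e_k|\le CR^{a_k-1}.\tag{18}$$
For large $R_0$ this closes the induction.

Put $Y=R^{2^\nu}$. Inequality (18) also shows that $|y_k|\le C_3Y/R$ for $\nu+p+n\le k<\nu+p+2n$. The $p$ samples $y_{\nu+n},\dots,y_{\nu+p+n-1}$ are comparable to $Y$, with consecutive ratios at least $4/3$. Rescaling them by $Y$ and using Lemma 3.2 and Cramer's rule gives
$$|\theta_i-\hat\theta_{k,i}|\le CY^{-b_i},\qquad k\ge\nu+p+n.$$
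For such $k$ and large $R_0$, the bound $|y_k|\le C_3Y/R$ therefore implies
$$|y_{k+n}|\le\delta+CR^{-b_p}\le\delta+\varepsilon\le C_3Y/R.$$
Induction proves (i).

(ii) Let $\chi(z)=0$ with $z\in(0,1)$. Suppose the trajectory of Lemma 3.4 is bounded, so that $\widehat M=\sum_kM_kz^k$ is finite. Multiplying (7) by $z^{k+n}$ and summing gives
$$\widehat M-\sum_{k=0}^{n-1}M_kz^k\ \ge\ (1-\chi(z))\widehat M-\frac C{(1-z)^2}.$$
Hence $M_{n-1}\le Cz^{1-n}(1-z)^{-2}$, which confines $x(0)$ to a fixed ball. ∎

The level $\delta$ in (i) is optimal, since one of the choices $w_k=\pm\delta$ always gives $|y_{k+n}|\ge\delta$. The transient of (16) has size about $R^{2^\nu}$, so this controller establishes the limit and is not intended for implementation.

The maximum of $z^n(1-z)$ on $(0,1)$ is $n^n/(n+1)^{n+1}$. This gives the single-power case.

**Corollary 3.1.** *Let $p=1$ and let Assumption 2.1 hold. A globally stabilizing controller of reaching type exists exactly when $b_1<4$. A globally stabilizing controller exists exactly when $b_1<(n+1)^{n+1}/n^n$.*

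### 3.4 Unknown linear coefficients

Lan et al. (2024) also treat the linear coefficients as unknown. Accordingly, consider
$$y_{k+n}=\theta^\top Z_k+u_k+w_k,\qquad Z_k=\big(\operatorname{sgn}(y_k)|y_k|^b,\ y_k,\dots,y_{k+n-1}\big)^\top,\tag{19}$$
with $b>1$ and $\theta=(\theta_0,\dots,\theta_n)$. Assumption 2.1, the sets $\Theta_k$ and Definition 2.1 are read in $\mathbb R^{n+1}$, with $Z_k$ in place of $Q(y_k)$.

**Proposition 3.1.** *For system (19) under Assumption 2.1:*

*(i) If $b\ge4$, no reaching-type controller is globally stabilizing.*

*(ii) If $b\ge(n+1)^{n+1}/n^n$, no controller is globally stabilizing.*

*(iii) If $b\le5$ or $b<\frac{n+2}2(1+\frac2n)^{n/2}$, a globally stabilizing controller exists.*

*Proof.* For (i) and (ii), fix $\theta_1,\dots,\theta_n$ at the values of an interior point of $\Theta$, and absorb the linear terms into the input. This gives (1) with $p=1$, so (ii) follows from Corollary 3.1.

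(i) Repeat the induction in the necessity proof of Theorem 3.1. The derivation of (15) is unchanged, and only the bound on $\Gamma_{J+1}$ needs a new argument. Let $K=nJ<k<K+n$. Condition (2a) at $t=K$ gives
$$|\hat\theta_{k,0}-\theta_0|\,|y_K|^b\le C\kappa^{k+1}m_{K+n-1}.$$
With (2b), this yields
$$|y_{k+n}|\le C\kappa^{k+1}\big(m_{k+n-1}+e^{b\Gamma_J}m_{K+n-1}\big).$$
For $\Lambda\ge bC_1$, (15) gives $e^{b\Gamma_J}m_{K+n-1}\le m_{K+n}\le m_{k+n-1}$. Hence $d_{k+n}\le C(k+1)$ with $C$ independent of $C_1$, and the induction closes as before.

(iii) For $\lambda\ge1$, sort $b,1,\lambda,\dots,\lambda^{n-1}$ as $\zeta_0\ge\dots\ge\zeta_n$, and put $\Sigma(\lambda)=\sum_i\zeta_i\lambda^{-i}$. We first check that
$$(1-1/\lambda)\Sigma(\lambda)<\lambda^n\qquad(\lambda\ge1).\tag{20}$$
This is clear at $\lambda=1$. For $\lambda>1$, we have $\Sigma\le b+\sum_{j\ge0}\lambda^{n-1-2j}$. Thus (20) holds if $b<\lambda^{n+2}/(\lambda^2-1)$. The minimum of the right side is $\frac{n+2}2(1+\frac2n)^{n/2}$, which exceeds $5$ for $n\ge3$.

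For $n=2$, it remains to check $b=5$, since $\Sigma$ is nondecreasing in $b$. If $\lambda\ge5$, then $\Sigma\le\lambda+2<\lambda^2$. If $\lambda\le5$, then (20) reads $6+\lambda^{-2}<\lambda^3/(\lambda-1)$. The right side is at least $27/4$, which settles $\lambda\ge6/5$. It exceeds $8$ for $1<\lambda\le6/5$.

Now use any $\hat\theta_k\in\Theta_k$ to aim $y_t$ at $R^{a_t}$ for $n\le t\le T$, and at zero afterwards. Here $R=R_0m_{n-1}^b$, and $1\le a_n<\dots<a_T$ is a new sequence, chosen below.

Let $2n+1\le k\le T-n+1$, and suppose $y_n,\dots,y_{k+n-1}$ are within a factor $2$ of their targets. Each entry of $Z_{k-n-1},\dots,Z_k$ is then comparable to a power of $R$. Define two exponents:

- $U_k$ is the largest exponent of a product of $n+1$ entries, taken from different vectors and different coordinates.
- $V_k$ is the largest exponent of a monomial in the outputs that has a nonzero coefficient in $\Delta_k=\det[Z_{k-n-1},\dots,Z_{k-1}]$.

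If $(a_t)$ avoids finitely many hyperplanes, distinct monomials have distinct exponents. Then $|\Delta_k|\asymp R^{V_k}$ for large $R$. Cramer's rule bounds the distance of $y_{k+n}$ from its target by $CR^{U_k-V_k}+\delta$.

Both $U_k$ and $V_k$ are fixed, continuous, positively homogeneous functions of $(a_{k-n-1},\dots,a_{k+n-1})$. At $a_t=\lambda^{t-k}$, the rearrangement inequality gives
$$U_k=\Sigma(\lambda),\qquad V_k=\Sigma(\lambda)/\lambda.$$
For the second identity, the maximizing permutation is unique when the $\zeta_i$ are distinct, so its monomial cannot cancel. The finitely many other values of $\lambda$ follow by continuity.

By (20) and compactness, $U_k-V_k<a_{k+n}$ whenever the ratios $a_{t+1}/a_t$ for $k-n-1\le t<k+n$ are all close enough to a common $\lambda\in[1,b+1]$. Choose $(a_t)$ off the exceptional hyperplanes, with ratios that:

- are close to $b+1$, and exceed $b$, for $t\le3n$;
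- then decrease slowly enough for this closeness condition to hold;
- end so near $1$ that $(b+n)(1-a_{T-2n}/a_T)\le1/4$.

For $k\le2n$, the error in $y_{k+n}$ is at most $C(m_k^b+m_{k+n-1})$. This is $o(R^{a_{k+n}})$ as $R_0\to\infty$, uniformly in $x(0)$. The same is true for $2n+1\le k\le T-n$, because $U_k-V_k<a_{k+n}$. By induction, all outputs $y_n,\dots,y_T$ are within a factor $2$ of their targets when $R_0$ is large.

Finally, put $Y=R^{a_T}$. Every monomial of $\Delta_{T-n+1}$ has total degree $b+n$, so $|\Delta_{T-n+1}|\ge cY^{b+n-1/4}$. For $k>T-n$, Cramer's rule gives
$$|\hat\theta_{k,0}-\theta_0|\le CY^{1/4-b},\qquad|\hat\theta_{k,i}-\theta_i|\le CY^{-3/4}\quad(i\ge1).$$
Thus $\|x(k)\|_\infty\le2Y$ implies $|y_{k+n}|\le CY^{1/4}+\delta\le Y$, and the state stays bounded. ∎

## 4 Examples

Take the cart of Lan et al. (2024), with unit mass, damping $d_f$ and sampling time $t_s=0.02$. Replace its spring force by a function $F$:
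$$x_1(k+1)=x_1(k)+t_sx_2(k),$$
$$x_2(k+1)=x_2(k)+t_s\big[-F(x_1(k))-d_fx_2(k)+u_k+w_k\big].$$
The position has relative degree $n=2$. In both examples the unknown coefficients satisfy Assumption 2.1.

**Example 1.** Let $F(y)=k_1y+k_2|y|y+k_3y^3$, with $d_f$ known. A first-order plant with this dictionary cannot be stabilized, because $1-z(1-z)(3+2z+z^2)$ equals $-1/16$ at $z=1/2$ (Li et al., 2006). For the cart, however,
$$\chi_{\rm r}(z)=1-z(1-z)(3+z)>0\quad\text{on }(0,1).$$
The surface $N=[1,1]$ used by Lan et al. is a multiple of the one in (8), with $\alpha=1-t_s>3/4$. So their surface, combined with the online law (8), stabilizes this cart globally.

**Example 2.** Let $F(y)=k_1y+k_5y^5$, with $d_f$ known. Then
$$\chi_{\rm r}(1/2)=-\tfrac14,\qquad \chi(z)=1-z^2(1-z)(5+z)\ge\tfrac19\quad\text{on }(0,1).$$
No reaching-type controller is globally stabilizing, however small the set $\Theta$ left by the offline experiment. Controller (16) is globally stabilizing. By Proposition 3.1, the same separation between the two classes holds when $d_f$ is also unknown.

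## 5 Conclusion

For system (1), global stabilization by reaching-type controllers is decided by $\chi_{\rm r}$, and global stabilization by arbitrary feedback is decided by $\chi$. Neither criterion depends on the size of the uncertainty set or on the positive disturbance bound. With one power, a reaching law holds the critical exponent at $4$, whereas the limit of feedback grows like $en$. With unknown linear coefficients, Proposition 3.1 establishes the gap and linear growth in $n$, but not the exact thresholds. Those thresholds, multi-input plants and noisy state measurements are not settled here.
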